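\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\Q}{\mathcal Q}
\newcommand{\J}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\clip}{clip}

\title{The Sample Complexity of Every Coefficient\\ of a Polynomial Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

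\begin{abstract}
Smedira et al.\ recently showed that score matching learns the maximal interactions of a degree-$d$ polynomial exponential family on $\R^n$ to squared error $\epsilon$ from order $n^{d+1}/\epsilon^2$ samples, and asked for information-theoretic limits. We determine the minimax error of every coefficient, maximal or not, for an arbitrary set of interactions of bounded width, up to factors independent of the dimension, the interaction set and the sample size. The answer is the value of an explicit convex program, and a one-pass variant of score matching attains it assuming only finitely many marginal moments. In hierarchical families, a monomial that divides $N$ monomials of the family costs $\Theta(N\log(1/\delta)/\epsilon)$ samples at failure probability $\delta\le 1/n$. Maximal interactions therefore cost $\log n$, while total recovery of the complete family of interaction order $w$ costs $n^{w-1}\log n$.
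\end{abstract}

\section{Introduction}

An energy-based model specifies a density $p_\theta(x)\propto\exp(P_\theta(x))$ without its normalizing constant. Score matching \citep{hyv} estimates $\theta$ through the derivatives of $\log p_\theta$ in $x$, where that constant does not appear. When $P_\theta$ is a polynomial with coefficient vector $\theta$, the method amounts to a convex quadratic program, so the main question is how many samples it needs.

Asymptotic answers were given by \citet{khr} in terms of isoperimetry and by \citet{pab} for polynomial energies. The work closest to ours is that of \citet{sme}, who prove finite sample bounds for polynomials of degree $d$, interaction order $w$ and $\ell_1$-width $B$, under a tail condition on $\|x\|_\infty$ with scale $C_t$. Their main theorem recovers the coefficients of the \emph{maximal} factors at a vertex to squared error $\epsilon$, with failure probability $1/(\rho nC_t)$, from
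\begin{equation}\label{eq:old}
M\ \ge\ (dBC_t^d)^{O(d^2w)}\,\frac{\rho\, n^{d+1}}{\epsilon^2}
\end{equation}
samples. They treat the remaining coefficients for multi-linear models, with order $\rho n^{2d+1}/\epsilon^2$ samples, and leave lower bounds open.

In this work we find the optimal dependence on the dimension, the accuracy and the confidence for all coefficients. The answer differs from one coefficient to the next, as a small example suggests. If the variables are independent with mean one, then $x_1$ and $x_1\cdot\frac1{n-1}\sum_{j>1}x_j$ differ by about $n^{-1/2}$ on a typical sample. A linear term can thus be imitated by many weak pairwise terms, and about $n$ samples are needed to tell the two apart. We measure how well a monomial $x^k$ can be imitated by its multiples with a modulus $\omega_k$ that depends only on the list of monomials in the family. We then prove that $\omega_k$ gives the minimax error for $\theta_k$. For maximal factors, under the hypotheses of \eqref{eq:old}, our sample size becomes
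\[
(dBC_t^d)^{O(d)}\,\frac{\log(2\rho nC_t)}{\epsilon}.
\]
The optimal rate is attained by a new variant of score matching. For the estimator of \citet{sme} itself we prove a weaker bound, which still covers all coefficients and replaces $\rho n^{d+1}$ in \eqref{eq:old} by logarithms.

The curvature analysis of \citet{sme} conditions on all variables outside a clique, and so sees one clique at a time. The sharp cost of a non-maximal coefficient depends on all its multiples jointly. We control them together by a dimension-free inequality that bounds the Euclidean norm of all derivatives of a polynomial by the polynomial itself. It holds for every density with a polynomial energy of bounded width, with no isoperimetric assumption.

\subsection{Further related work}

\paragraph{Graphical model learning}
For discrete models of bounded width, maximal terms can be learned from $O(\log n)$ samples \citep{km,vml}. \citet{km}, who brought multiplicative weights to this problem, also recover all terms from polynomially many samples. \citet{gm} ask whether the polynomial loss can be avoided for the external field of an Ising model. Our lower bound shows that it cannot be avoided in the continuous analogue. For continuous variables, logarithmic sample sizes are known for sparse models under irrepresentability conditions \citep{lds} and for pairwise models with bounded support \citep{ssw}.

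\paragraph{Estimation of linear functionals}
Describing a minimax rate by a modulus of continuity goes back to \citet{dl}. Our estimator is an instance of Stein's method of moments \citep{ebner}. It borrows approximately balancing weights from debiased regression \citep{jm,hw}, and the predictable choice of such weights from \citet{dmst}. Balance is enforced by the approachability argument of \citet{bla} with the hyperbolic cosine potential of \citet{spe}.

\paragraph{Dimension-free polynomial inequalities}
Dimension-free Bernstein--Markov inequalities are known for Gaussian measures \citep{ei} and for classes of product measures \citep{kos}. \citet{glm} bound the second moment of a polynomial below by its leading coefficients for product measures and $L_p$ balls. Lemma~\ref{lem:bern} is an inequality of this kind for measures that may be strongly dependent and multimodal.

\section{Problem Formulation and Main Results}

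We first describe the model class and the modulus, and then state the results.

\subsection{Exponential Families}

Fix $d\ge2$. For $k\in\N^n$ write $x^k=\prod_jx_j^{k_j}$, $|k|=\sum_jk_j$, $k!=\prod_jk_j!$ and $\partial^k=\prod_j\partial_j^{k_j}$. We write $k\le l$ if $x^k$ divides $x^l$, and $e_j$ for the $j$th unit vector. A \emph{factor set} $\K$ is any set of multi-indices with $1\le|k|\le d$. Its \emph{interaction order} is $w=\max_{k\in\K}|\supp k|$, and $\K_j=\{k\in\K:k_j>0\}$. The family consists of the densities
\[
p_\theta(x)\propto\exp(P_\theta(x)),\qquad P_\theta(x)=\sum_{k\in\K}\theta_kx^k,
\]
for those $\theta$ that make $\exp(P_\theta)$ integrable on $\R^n$. A base measure with polynomial logarithm is absorbed into $P_\theta$. The \emph{width} of $P_\theta$ is $\max_j\sum_{k\in\K_j}|\theta_k|$.

We observe independent samples $x^{(1)},\dots,x^{(M)}$ from $p_{\theta^*}$, whose width is at most a known $B\ge1$. We abbreviate $P=P_{\theta^*}$, and $\E$ refers to $p_{\theta^*}$. Our only other assumption concerns one coordinate at a time.

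\begin{condition}\label{c:mom}
For a known $R\ge1$, the variables $y_j=\sqrt{1+x_j^2}$ satisfy $\E\, y_j^{d(d-1)}\le R^{d(d-1)}$ for all $j$.
\end{condition}

Let $\Theta(\K,B,R)$ be the set of parameters of width at most $B$ that satisfy Condition~\ref{c:mom}. By H\"older's inequality, every polynomial $Q$ with nonnegative coefficients and degree at most $d(d-1)$ obeys
\begin{equation}\label{eq:holder}
\E\, Q(y_1,\dots,y_n)\le Q(R,\dots,R).
\end{equation}
The tail assumption of \citet{sme} immediately implies the next condition, which we need only for Theorem~\ref{thm:plain}.

\begin{condition}\label{c:tail}
For some $C_t\ge1$ and all $s\ge1$, $\Pr(\|x\|_\infty>sC_t)\le2^{-s^{d-1}}$.
\end{condition}

The following fact is proved in Appendix~\ref{app:dist}.

\begin{fact}\label{f:mom}
\textup{(a)} Condition~\ref{c:tail} implies Condition~\ref{c:mom} with $R=7C_t$.

\textup{(b)} Let $d$ be even and $P=-\sum_jx_j^d+Q+Q'$. Suppose that $Q$ has degree at most $d-1$ and width at most $B_0$, where $B_0\ge1$, and that $Q'$ has degree at most $d$ and width at most $1/8$. Then $e^P$ is integrable and Condition~\ref{c:mom} holds with $R=4B_0$.
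\end{fact}

With $Q'=0$, part (b) covers the family of \citet{pab}. Here $R$ is free of $n$, whereas \citet{sme} use $C_t=nB_0+1$. Condition~\ref{c:mom} also admits heavy tails. For $P=-(1+x_1^2)\sum_{j=2}^{15}x_j^2$ on $\R^{15}$, the density of $x_1$ is proportional to $(1+x_1^2)^{-7}$, so Condition~\ref{c:mom} holds with $d=4$ and Condition~\ref{c:tail} fails.

\subsection{The Modulus of a Factor}

For $k\in\K$, let $N_k=|\{l\in\K:l\ge k\}|$ be the number of its multiples in the family, and let
\[
\Q_k=\operatorname{span}\{x^{l-k}:l\in\K,\ l\ge k\}.
\]
Expanding a polynomial at the origin and at $\one=(1,\dots,1)$ gives two norms:
\[
q(x)=\sum_rq_rx^r=\sum_rc_r(q)(x-\one)^r,\qquad \|q\|_1=\sum_r|q_r|,\qquad\|q\|_\star^2=\sum_rc_r(q)^2.
\]
For $t>0$, the \emph{modulus} of $k$ is
\begin{equation}\label{eq:mod}
\omega_k(t)=\max\{q(0):\ q\in\Q_k,\ \|q\|_1\le1,\ \|q\|_\star\le t\}.
\end{equation}
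This is a second-order cone program of size polynomial in $2^dN_k$. The modulus is nondecreasing, and $\omega_k(Ct)\le C\omega_k(t)$ for $C\ge1$.

A factor is \emph{maximal} if its support is not strictly contained in the support of another factor. The set $\K$ is \emph{hierarchical} if $l\in\K$ and $0\ne k\le l$ imply $k\in\K$. The following bounds are also proved in Appendix~\ref{app:dist}.

\begin{fact}\label{f:mod}
For every $\K$ and $k\in\K$,
\[
\min(1,t)\le\omega_k(t)\le\min\big(1,\ t\sqrt{2^dN_k}\big).
\]
If $k$ is maximal, then $N_k\le2^d$. If $\K$ is hierarchical, then $\omega_k(t)\ge2^{-d}\min(1,t\sqrt{N_k})$.
\end{fact}

Outside hierarchical families, counting multiples can overestimate the modulus. Suppose the proper multiples of $x^k=x_1$ are the monomials $x_1x_jx_{j'}$ with $1<j<j'$. Then $N_k$ is of order $n^2$, but $q(0)=c_0(q)-\frac12\sum_jc_{e_j}(q)$ on $\Q_k$, so $\omega_k(t)\le t\sqrt{1+n/4}$.

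\subsection{Score Matching}

Let $\phi$ be measurable and continuously differentiable along each line parallel to $e_j$. If $\phi$, $\partial_j\phi$ and $\phi\,\partial_jP$ are integrable under $p_{\theta^*}$, then
\begin{equation}\label{eq:stein}
\E[\partial_j\phi]=-\E[\phi\,\partial_jP].
\end{equation}
Indeed, on almost every such line both $\phi p_{\theta^*}$ and its derivative are integrable, so the derivative integrates to zero.

Fix a vertex $i$. For $l\in\K_i$ and $\Delta\in\R^{\K_i}$ put
\[
F_l(x)=\partial_ix^l,\qquad g_\Delta=\partial_iP_\Delta=\sum_{l\in\K_i}\Delta_lF_l .
\]
The local score matching loss is $\cL_i(\theta,x)=\partial_i^2P_\theta(x)+\frac12(\partial_iP_\theta(x))^2$. When its empirical average has a unique unconstrained minimizer in $\R^{\K_i}$, the $k$th coordinate of that minimizer is
\begin{equation}\label{eq:classic}
-\frac1M\sum_m\partial_i\phi(x^{(m)}),\quad\text{where }\phi\in\operatorname{span}\{F_l\}\text{ solves }\ \frac1M\sum_m(\phi F_l)(x^{(m)})=\one_{l=k}\quad(l\in\K_i).
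\end{equation}
Our estimator has the same form. It solves the equations on the right only approximately, using a bounded test function that is updated after each sample.

\subsection{Main Results}

For a failure probability $\delta\in(0,1)$, set $H=\log(6|\K|^2/\delta)$. Since $|\K|\le(n+1)^d$, we have $H=O(d\log(2n)+\log(1/\delta))$. We also use the constants
\[
\lambda=d^2\sqrt{BR^{d-2}},\qquad\Gamma=8(64d^2\lambda R)^{d-1},\qquad A=8d^2BR^{d-1}\Gamma=(dBR^d)^{O(d)}.
\]
Our main theorem is proved in Section~\ref{sec:upper}.

\begin{theorem}[Learning Every Coefficient]\label{thm:upper}
Let $\K$ be any factor set, $\theta^*\in\Theta(\K,B,R)$ and $M\ge1$. With probability at least $1-\delta$, the estimates of Algorithm~\ref{alg} satisfy
\[
|\hat\theta_k-\theta^*_k|\le A\,\omega_k\big(\sqrt{H/M}\big)\qquad\text{for all }k\in\K.
\]
In particular, on this event $(\hat\theta_k-\theta_k^*)^2\le\epsilon$ whenever $M\ge2^dA^2N_kH/\epsilon$. For maximal factors, $M\ge4^dA^2H/\epsilon$ suffices.
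\end{theorem}

The matching lower bound, proved in Section~\ref{sec:lower}, requires only two univariate terms per variable. The interactions are arbitrary.

\begin{theorem}[Lower Bound]\label{thm:lower}
For each even $d$ there is $c_d>0$ with the following property. Let $\K$ contain $e_j$ and $de_j$ for all $j$, and let $B\ge3$, $R\ge4$, $\delta\le1/4$ and $M\ge1$. Let $T\subseteq\K$ be a nonempty set in which no monomial divides another. For every estimator there is $\theta^*\in\Theta(\K,B,R)$ under which, with probability greater than $\delta$,
\[
|\hat\theta_k-\theta^*_k|\ge c_d\,\omega_k\big(\sqrt{\log(|T|/\delta)/M}\big)\qquad\text{for some }k\in T.
\]
\end{theorem}

Take $T=\{k\}$ and $\delta\le\min(1/n,1/4)$, noting that the failure probability in \eqref{eq:old} is also at most $1/n$. Then $H=O(d\log(1/\delta))$, and under the hypotheses of Theorem~\ref{thm:lower} the minimax error for $\theta_k$ at confidence $1-\delta$ is
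\[
\omega_k\big(\sqrt{\log(1/\delta)/M}\big)
\]
up to factors depending only on $d,B,R$. This holds at every sample size. Section~\ref{sec:total} gives the resulting powers of $n$ for complete families.

Our last result concerns the estimator of \citet{sme}. It is proved in Appendix~\ref{app:plain}.

\begin{theorem}[Constrained Score Matching]\label{thm:plain}
Assume Condition~\ref{c:tail}. Let $\hat\theta$ minimize $\frac1M\sum_m\cL_i(\theta,x^{(m)})$ over any set that contains $\theta^*$ and on which $\sum_{l\in\K_i}|\theta_l|\le B$. There is $M^*=(dBC_t^d)^{O(d)}$ such that, with probability at least $1-\delta$, we have $(\hat\theta_k-\theta^*_k)^2\le\epsilon$ for every $k\in\K_i$ with
\[
M\ge M^*\left(\frac{N_k^2H}{\epsilon^2}+\frac{N_kH^2}{\epsilon}\right).
\]
\end{theorem}

\section{Curvature Analysis}\label{sec:curv}

Fix $\theta^*\in\Theta(\K,B,R)$ and a vertex $i$. For $\Delta\in\R^{\K_i}$ define the test function
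\[
\phi_\Delta=\frac{g_\Delta}{\|v_\Delta\|_2},\qquad v_\Delta=\big(\lambda^{-a}\partial_i^ag_\Delta\big)_{a=0}^{d-1}.
\]
On a line parallel to $e_i$, either $g_\Delta$ vanishes identically, in which case we set $\phi_\Delta=0$, or $v_\Delta$ vanishes nowhere. Since $\|\partial_iv_\Delta\|_2\le\lambda\|v_\Delta\|_2$ and $\phi_\Delta$ is a coordinate of $v_\Delta/\|v_\Delta\|_2$,
\begin{equation}\label{eq:phi}
|\phi_\Delta|\le1,\qquad|\partial_i\phi_\Delta|\le\lambda .
\end{equation}
This section proves that this bounded test function detects each coefficient of $\Delta$.

\begin{proposition}\label{prop:curv}
For all $k\in\K_i$, $\Delta\in\R^{\K_i}$ and $t>0$,
\[
|\Delta_k|\le\Gamma\,\omega_k(t)\left(\frac{\E[g_\Delta\phi_\Delta]}{t}+\|\Delta\|_1\right).
\]
\end{proposition}

\subsection{Local Scales}

The Hessian of $P$ may be unbounded, so we measure derivatives in units that depend on the point. These units appear only in the analysis. Let $\bar P$ be the polynomial with coefficients $|\theta_l^*|$, and define
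\[
\Lambda_j(x)^2=\lambda^2+\sum_{j'}(\partial_j\partial_{j'}\bar P)(y_1,\dots,y_n),\qquad D_j=\Lambda_j^{-1}\partial_j,\qquad D=(D_1,\dots,D_n).
\]
They have three properties.
\begin{enumerate}
\item[(S1)] $\Lambda_j\ge\lambda\ge d^2$ and $\sum_{j'}|\partial_j\partial_{j'}P|\le\Lambda_j^2$. By $2|V_jV_{j'}|\le V_j^2+V_{j'}^2$, it follows that $|V^\top\nabla^2P\,V|\le\sum_j\Lambda_j^2V_j^2$ for all $V\in\R^n$.
\item[(S2)] $\Lambda_j^2$ is a polynomial in $y$ with nonnegative coefficients and degree at most $d-2$. Its value at $(R,\dots,R)$ is at most $\lambda^2+d^2BR^{d-2}\le2\lambda^2$.
\item[(S3)] $\|D\log\Lambda_j\|_2\le1/(4d)$. To see this, note that $|\partial_{j'}\log y_{j'}|\le1/2$, so $\|\nabla_xy^r\|_2\le\frac{|r|}2y^r$. By (S2), $\|\nabla\log\Lambda_j\|_2\le d/4$, and passing from $\nabla$ to $D$ divides each coordinate by at least $d^2$.
\end{enumerate}

\subsection{Bounds for All Derivatives}

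Let $g\neq0$ be a polynomial of degree at most $d-1$. For a sequence $I=(j_1,\dots,j_a)\in[n]^a$ of length $|I|=a\ge0$, put
\[
\Lambda_I=\Lambda_{j_1}\cdots\Lambda_{j_a},\qquad T_I=\frac{\partial_{j_1}\cdots\partial_{j_a}g}{\Lambda_I},\qquad\J=\Big(\sum_{|I|\le d-1}T_I^2\Big)^{1/2}.
\]
Thus $T_\emptyset=g$, and $T_I=0$ for $|I|\ge d$. We write $Ij$ for the sequence $I$ followed by $j$. Finally, let $\kappa=(\lambda/\Lambda_i)^{d-1}$.

\begin{lemma}\label{lem:bern}
$\E[\kappa\J]\le(4d)^{2(d-1)}\,\E[\kappa g^2/\J]$.
\end{lemma}

\begin{proof}
We have $D_jT_I=T_{Ij}-T_ID_j\log\Lambda_I$, and (S3) gives $\|D\log\Lambda_I\|_2\le1/4$ for $|I|\le d$. By Cauchy--Schwarz and the triangle inequality,
\[
\|D\J\|_2\le\Big(\sum_{I,j}(D_jT_I)^2\Big)^{1/2}\le\tfrac54\J .
\]
For $0<\tau\le1$ define
\[
W=\Big(\kappa\J^{-1}e^{-\tau\sqrt{1+\|x\|_2^2}}\Big)^{1/2},\qquad U_I=WT_I,\qquad b_a^2=\sum_{|I|=a}\E\,U_I^2 .
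\]
Some derivative of $g$, possibly of order zero, is a nonzero constant. Hence $\J>0$ and $1/\J$ grows at most polynomially. Each $U_I$ is therefore a Schwartz function, which justifies every use of \eqref{eq:stein} below. Moreover $\|D\log W\|_2\le\frac12(\frac14+\frac54+\frac14)\le1$. Writing $\gamma_I=D\log(W/\Lambda_I)$, we obtain
\begin{equation}\label{eq:DU}
D_jU_I=U_{Ij}+U_I\gamma_{I,j},\qquad\|\gamma_I\|_2\le\tfrac54\quad\text{for }|I|\le d.
\end{equation}

For a Schwartz vector field $V$, let $\nabla^*V=-\operatorname{div}V-V\cdot\nabla P$. By \eqref{eq:stein}, $\E[V\cdot\nabla U]=\E[U\,\nabla^*V]$ for Schwartz $U$. Apply this with $U=\nabla^*V$, use $\partial_j\nabla^*V=\nabla^*(\partial_jV)-(\nabla^2P\,V)_j$, and apply it once more. The result is the standard identity
\begin{equation}\label{eq:boch}
\E(\nabla^*V)^2=\E\sum_{j,j'}\partial_jV_{j'}\,\partial_{j'}V_j-\E[V^\top\nabla^2P\,V].
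\end{equation}

Fix $0\le a\le d-2$. For $|I|=a$ let $V^I_j=U_{Ij}/\Lambda_j$. By \eqref{eq:DU} and Cauchy--Schwarz,
\begin{align}
b_{a+1}^2&=\sum_{|I|=a}\E\sum_jU_{Ij}\,(D_jU_I-U_I\gamma_{I,j})\notag\\
&\le\sum_{|I|=a}\E[U_I\,\nabla^*V^I]+\tfrac54b_ab_{a+1}
\ \le\ b_a\Big(\sum_{|I|=a}\E(\nabla^*V^I)^2\Big)^{1/2}+\tfrac54b_ab_{a+1}.\label{eq:step}
\end{align}
To bound the first term of \eqref{eq:boch}, set
\[
X^I_{jj'}=\frac{\Lambda_j}{\Lambda_{j'}}\,\partial_{j'}V^I_j=D_{j'}U_{Ij}-U_{Ij}D_{j'}\log\Lambda_j=U_{Ijj'}+U_{Ij}\,\gamma_{Ijj,\,j'} .
\]
The scales cancel in the product $X^I_{jj'}X^I_{j'j}=\partial_{j'}V^I_j\,\partial_jV^I_{j'}$. Since $|Ijj|\le d$,
\[
\sum_{|I|=a}\E\sum_{j,j'}\partial_jV^I_{j'}\,\partial_{j'}V^I_j\le\sum_{|I|=a}\E\sum_{j,j'}(X^I_{jj'})^2\le\big(b_{a+2}+\tfrac54b_{a+1}\big)^2 .
\]
By (S1), the second term of \eqref{eq:boch}, summed over $I$, is at most $b_{a+1}^2$ in absolute value. Substituting into \eqref{eq:step} gives
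\[
b_{a+1}^2\le b_a\,(b_{a+2}+4b_{a+1}).
\]
Starting from $b_d=0$, downward induction yields $b_{a+1}\le4(d-1-a)\,b_a$ for $0\le a\le d-1$. Consequently
\[
\E[W^2\J^2]=\sum_{a=0}^{d-1}b_a^2\le\big(1+16(d-1)^2\big)^{d-1}b_0^2\le(4d)^{2(d-1)}\,\E[W^2g^2].
\]
Letting $\tau\downarrow0$ completes the proof by monotone convergence.
\end{proof}

\subsection{Curvature Bounds for Arbitrary Factors}

The modulus is defined by derivatives at the single point $\one$. Because $\Q_k$ is spanned by monomials, rescaling the variables transfers it to every other point.

\begin{proof}[Proof of Proposition~\ref{prop:curv}]
We may assume $\Delta\ne0$, so that $g=g_\Delta\ne0$. Keeping only the sequences $(i,\dots,i)$ in $\J$ shows that $\|v_\Delta\|_2\le\J/\kappa$. Hence $g\phi_\Delta\ge\kappa g^2/\J$, and Lemma~\ref{lem:bern} gives
\begin{equation}\label{eq:kJ}
\E[\kappa\J]\le(4d)^{2(d-1)}\,\E[g\phi_\Delta].
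\end{equation}

Write $\omega=\omega_k(t)$. This is the norm of the functional $q\mapsto q(0)$ when $\Q_k$ carries the norm $\max(\|q\|_1,\|q\|_\star/t)$. By the Hahn--Banach theorem there are vectors $\alpha,\beta$, indexed by the multi-indices $r$ with $|r|\le d-|k|$, such that
\begin{equation}\label{eq:dual}
q(0)=\sum_r\alpha_rc_r(q)+\sum_r\beta_rq_r\quad\text{for all }q\in\Q_k,\qquad t\|\alpha\|_2+\|\beta\|_\infty\le\omega .
\end{equation}
Take
\[
q=\frac{\partial^kP_\Delta}{k!}=\sum_{l\ge k}\binom lk\Delta_lx^{l-k}\in\Q_k .
\]
Then $q(0)=\Delta_k$ and $\|q\|_1\le2^d\|\Delta\|_1$. For each $x\in\R^n$, the polynomial $z\mapsto q(x_1z_1,\dots,x_nz_n)$ also belongs to $\Q_k$. Applying \eqref{eq:dual} to it, and writing $m(r)=k-e_i+r$, we get
\[
\Delta_k=\sum_r\alpha_r\frac{x^r\,\partial^{m(r)}g(x)}{k!\,r!}+\sum_r\beta_rq_rx^r\qquad\text{for every }x.
\]
Distinct $r$ give distinct derivatives of $g$. By Cauchy--Schwarz,
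\begin{equation}\label{eq:point}
|\Delta_k|\le Z\J+\omega Y,\qquad Z^2=\sum_r\alpha_r^2\,y^{2r}\prod_j\Lambda_j^{2m(r)_j},\qquad Y=\sum_r|q_r|\,y^r .
\end{equation}
Both $|r|$ and $|m(r)|$ are at most $d-1$, so $Z^2$ has degree at most $2(d-1)+(d-2)(d-1)=d(d-1)$ in $y$. From \eqref{eq:holder} and (S2),
\[
\E Z^2\le(\omega/t)^2(2\lambda^2R^2)^{d-1},\qquad\E Y\le2^dR^{d-1}\|\Delta\|_1,\qquad\E\Lambda_i^2\le2\lambda^2 .
\]
By Markov's inequality, with probability at least $1/4$ none of $Z^2$, $Y$, $\Lambda_i^2$ exceeds four times its bound. On this event $\kappa^{-1}\le(2\sqrt2)^{d-1}$, and \eqref{eq:point} becomes
\[
|\Delta_k|\le2\,\frac\omega t\,(4\lambda R)^{d-1}\kappa\J+8(2R)^{d-1}\omega\|\Delta\|_1 .
\]
The conditional mean of $\kappa\J$ on the event is at most $4\E[\kappa\J]$. Averaging over the event and using \eqref{eq:kJ} proves the claim with $\Gamma=8(64d^2\lambda R)^{d-1}$.
\end{proof}

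\section{Recovery of Individual Coefficients}\label{sec:upper}

Algorithm~\ref{alg} keeps a vector $S$ of accumulated errors in the equations \eqref{eq:classic} and chooses the next test function to reduce the largest of them. Each test function depends only on earlier samples, so \eqref{eq:stein} applies to it conditionally. Given $\omega$, the algorithm makes one pass over the data and uses $M|\K_i|\operatorname{poly}(d)$ arithmetic operations and elementary function evaluations. The proof remains valid if $\omega$ is replaced by any upper bound $\bar\omega$, such as $t\sqrt{2^dN_k}$, and the error is then at most $A\bar\omega$.

\begin{algorithm}[ht]
\caption{Sequential Score Matching for the Coefficient $\theta_k$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $t\gets\sqrt{H/M}$. If $t>1$, return $\hat\theta_k=0$.
\STATE Choose $i\in\supp k$. Set $\omega\gets\omega_k(t)$, $L\gets\Gamma\omega/t$, $\sigma\gets dR^{d-1}$, $\eta\gets t/(2\sigma)$.
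\STATE Set $S_0\gets0\in\R^{\K_i}$, and let $\clip$ denote projection onto $[-\sigma/t,\sigma/t]$.
\FOR{$m=1,\dots,M$}
\STATE $\Delta^m\gets(\sinh(\eta S_{m-1,l}))_{l\in\K_i}$ and $\phi_m\gets\phi_{\Delta^m}$
\STATE $G_{m,l}\gets\one_{l=k}/L-\clip\big(\phi_m(x^{(m)})F_l(x^{(m)})\big)$ for each $l\in\K_i$
\STATE $S_m\gets S_{m-1}+G_m$
\ENDFOR
\RETURN $\hat\theta_k=-\frac LM\sum_{m=1}^M\partial_i\phi_m(x^{(m)})$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $t>1$, then $\omega_k(t)=1$ and the error is at most $B\le A$. Assume $t\le1$ and fix $k$. By Fact~\ref{f:mod}, $L\ge1$. Let $\E_m$ denote expectation over $x^{(m)}$ given the earlier samples.

By \eqref{eq:holder}, $\E F_l^2\le\sigma^2$. Together with $|\phi_m|\le1$ and $|z-\clip z|\le tz^2/\sigma$, this gives
\begin{equation}\label{eq:G}
|\eta G_{m,l}|\le1,\qquad\E_m(\eta G_{m,l})^2\le t^2,\qquad\Big|\E_mG_{m,l}-\frac{\one_{l=k}}L+\E_m[\phi_mF_l]\Big|\le\sigma t .
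\end{equation}
Proposition~\ref{prop:curv} says that $\Delta^m_k/L-\E_m[\phi_mg_{\Delta^m}]\le t\|\Delta^m\|_1$. With the last bound of \eqref{eq:G}, it follows that
\begin{equation}\label{eq:drift}
\sum_l\Delta^m_l\,\E_mG_{m,l}\le2\sigma t\,\|\Delta^m\|_1 .
\end{equation}

We first show that $S_M$ is small. Let $\Phi_m=\sum_l\cosh(\eta S_{m,l})$, so that $\|\Delta^m\|_1\le\Phi_{m-1}$. For $|z|\le1$ we have $e^z\le1+z+z^2$, and hence $\cosh(s+z)\le(1+z^2)\cosh s+z\sinh s$. By \eqref{eq:G} and \eqref{eq:drift},
\[
\E_m\Phi_m\le(1+t^2+2\eta\sigma t)\,\Phi_{m-1}=(1+2t^2)\,\Phi_{m-1}.
\]
Since $Mt^2=H$, we get $\E\Phi_M\le|\K|e^{2H}$. Markov's inequality shows that, except with probability $2|\K|e^{-H}$,
\begin{equation}\label{eq:S}
\eta\|S_M\|_\infty\le3H .
\end{equation}

Next we pass to conditional means. The first two bounds of \eqref{eq:G} give $\E_m\exp(\pm\eta(G_{m,l}-\E_mG_{m,l}))\le e^{t^2}$. Multiplying over $m$ and applying Markov's inequality, we find that, except with probability $2|\K|e^{-H}$,
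\begin{equation}\label{eq:mart}
\eta\Big|S_{M,l}-\sum_m\E_mG_{m,l}\Big|\le2H\qquad\text{for all }l\in\K_i .
\end{equation}
As $H/(\eta M)=2\sigma t$, equations \eqref{eq:G}, \eqref{eq:S} and \eqref{eq:mart} imply
\begin{equation}\label{eq:bal}
\Big|\frac1M\sum_m\E_m[\phi_mF_l]-\frac{\one_{l=k}}L\Big|\le11\sigma t\qquad\text{for all }l\in\K_i .
\end{equation}

By \eqref{eq:stein} and \eqref{eq:phi}, $-\E_m[\partial_i\phi_m]=\sum_{l\in\K_i}\theta_l^*\,\E_m[\phi_mF_l]$. Therefore
\[
\frac{\hat\theta_k-\theta_k^*}{L}=\sum_{l\in\K_i}\theta_l^*\Big(\frac1M\sum_m\E_m[\phi_mF_l]-\frac{\one_{l=k}}L\Big)-\frac1M\sum_m\Big(\partial_i\phi_m(x^{(m)})-\E_m[\partial_i\phi_m]\Big).
\]
The first term is at most $11B\sigma t$ in absolute value, by \eqref{eq:bal} and the width bound. Since $|\partial_i\phi_m|\le\lambda$, the Azuma--Hoeffding inequality bounds the second by $\sqrt2\lambda t$, except with probability $2e^{-H}$. Thus, except with probability $6|\K|e^{-H}=\delta/|\K|$,
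\[
|\hat\theta_k-\theta_k^*|\le(11B\sigma+\sqrt2\lambda)\,\Gamma\omega\le8d^2BR^{d-1}\Gamma\omega=A\omega .
\]
A union bound over $k$ proves the first claim, and Fact~\ref{f:mod} gives the others.
\end{proof}

\section{Limits of Recovery}\label{sec:lower}

To prove Theorem~\ref{thm:lower}, we turn a maximizer of \eqref{eq:mod} into a perturbation of a product measure. The perturbation changes $\theta_k$ by a multiple of $\omega_k(t)$, yet has size only $O(t)$ on typical samples. We use the reverse H\"older inequality of \citet{cw}: under any log-concave probability measure on $\R^n$, a polynomial $f$ of degree at most $d$ satisfies $\|f\|_{L^8}\le C\|f\|_{L^2}$. In this section $C$ denotes constants depending only on $d$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P_0=\sum_j(x_j-x_j^d)$, and let $p_0\propto e^{P_0}$ have expectation $\E_0$. This is a log-concave product measure, and all $L^p$ norms below refer to it. Every moment $\mu_a=\E_0x_1^a$ is positive, since for odd $a$ it is a positive multiple of $\int z^a\sinh(z)e^{-z^d}dz$.

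Put $t=\sqrt{\log(|T|/\delta)/M}$. For $k\in T$, let $q$ attain $\omega_k(t)$, and define
\[
\tilde q(x)=\sum_rq_r\prod_j\frac{x_j^{r_j}}{\mu_{r_j}},\qquad f_k=x^k\tilde q .
\]
The monomials of $f_k$ are multiples of $x^k$ that lie in $\K$. Its coefficient on $x^k$ is $\omega_k(t)$, and $\|f_k\|_1\le C$.

We claim that $\|f_k\|_{L^4}\le Ct$. Let $\psi_a(z)=\sum_{b=0}^a\binom ab(-1)^{a-b}z^b/\mu_b$. Then $\psi_0=1$ and $\E_0\psi_a(x_1)=0$ for $a\ge1$. By linearity of $q\mapsto\tilde q$,
\[
\tilde q(x)=\sum_rc_r(q)\prod_j\psi_{r_j}(x_j).
\]
Each product has $L^2$ norm at most $C$. Products whose indices have different supports are orthogonal, and at most $2^d$ indices share a support. Hence $\|\tilde q\|_{L^2}\le C\|q\|_\star\le Ct$, and $\|f_k\|_{L^4}\le\|x^k\|_{L^8}\|\tilde q\|_{L^8}\le Ct$.

Choose $\gamma>0$, depending only on $d$, so that $\gamma\|f_k\|_1\le1/8$, and let $p_k\propto\exp(P_0+\gamma f_k)$. By Fact~\ref{f:mom}(b) with $B_0=1$, the parameters of $p_0$ and of each $p_k$ lie in $\Theta(\K,3,4)$. For $1\le|l|\le d$, the AM--GM inequality gives
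\begin{equation}\label{eq:amgm}
|x^l|\le1+|x^l|^{d/|l|}\le1+\sum_j\frac{l_j}{|l|}x_j^d .
\end{equation}
So $4\gamma|f_k|$ is at most $1/2$ plus a convex combination of the $x_j^d/2$. By convexity, $\E_0e^{4\gamma|f_k|}\le e^{1/2}\,\E_0e^{x_1^d/2}\le C$. Using Jensen's inequality and then $\log z\le z-1$,
\begin{align*}
\log\E_0(p_k/p_0)^2&\le\log\E_0e^{2\gamma f_k}-2\gamma\,\E_0f_k\le\E_0\big[e^{2\gamma f_k}-1-2\gamma f_k\big]\\
&\le2\gamma^2\,\E_0\big[f_k^2e^{2\gamma|f_k|}\big]\le2\gamma^2\|f_k\|_{L^4}^2\big(\E_0e^{4\gamma|f_k|}\big)^{1/2}\le C\gamma^2t^2 .
\end{align*}
Decrease $\gamma$ so that $C\gamma^2\le1/4$, and set $c_d=\gamma/2$.

Suppose some estimator violates the theorem. For $k\in T\cup\{0\}$, let $\mathcal E_k$ be the event that, for every $l\in T$, the estimate $\hat\theta_l$ is at distance less than $c_d\omega_l(t)$ from the corresponding parameter of $p_k$. Then $p_k^{\otimes M}(\mathcal E_k)\ge1-\delta$. Among the coordinates in $T$, the parameter of $p_k$ differs from that of $p_0$ only at $k$, and there by $2c_d\omega_k(t)$. The events are therefore disjoint, and some $k\in T$ has $p_0^{\otimes M}(\mathcal E_k)\le\delta/|T|$. By Cauchy--Schwarz,
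\[
(1-\delta)^2\le\big(\E_0(p_k/p_0)^2\big)^M\,p_0^{\otimes M}(\mathcal E_k)\le e^{Mt^2/4}\,\frac\delta{|T|}\le\delta^{3/4}.
\]
This is false for $\delta\le1/4$.
\end{proof}

The terms $x_j^d$ were needed in $\K$ only to represent $P_0$. The same proof therefore applies when they are omitted from $\K$ and supplied by the known base measure $\exp(-\sum_jx_j^d)$.

\section{Recovery of Model Structure}

Following \citet{sme}, the \emph{structure} $\cS$ of the model is the collection of inclusion-maximal sets among the supports of its nonzero coefficients. Factors on these sets need not be maximal in the family, but they can still be learned at the cost of maximal factors. For each $k\in\K$, let $\hat\theta_k$ be the output of Algorithm~\ref{alg} run with failure probability $\delta/|\K|$ and factor set
\[
\K^{(k)}=\{l\in\K:\ \supp l\text{ does not strictly contain }\supp k\}.
\]

\begin{corollary}[Model Structure Learning]
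Let $\theta^*\in\Theta(\K,B,R)$, and suppose every $c\in\cS$ is the support of some $k$ with $|\theta^*_k|\ge\zeta$. Let $\hat\cS$ consist of the inclusion-maximal sets in $\{\supp k:|\hat\theta_k|>\zeta/2\}$. If $M\ge18\cdot4^dA^2H/\zeta^2$, then $\hat\cS=\cS$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Call $k$ exposed if its support is not strictly contained in a member of $\cS$. For such $k$, the vector $\theta^*$ is supported on $\K^{(k)}$, in which $k$ is maximal. Each run uses a value of $H$ at most twice the original one. By Theorem~\ref{thm:upper}, with probability at least $1-\delta$ all exposed factors have error at most $\zeta/3$. On this event every member of $\cS$ is selected. The support of a selected factor always lies in a member of $\cS$, because the factor is either not exposed or has a nonzero coefficient. The maximal selected sets are thus exactly the members of $\cS$.
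\end{proof}

\section{Total Recovery of Complete Families}\label{sec:total}

We now evaluate the bounds when the learner knows only the degree and the interaction order.

\begin{corollary}[Exact Dimension Dependence]\label{cor:complete}
Fix an even $d$, $1\le w\le d$, $B\ge3$ and $R\ge4$. For $n\ge2d$, let $\K$ consist of all nonconstant monomials of degree at most $d$ in at most $w$ variables. Let $\delta\le1/4$ and $\epsilon<4^{-d}c_d^2$. For $1\le b\le a\le d$ with $b\le w$, the minimax number of samples over $\Theta(\K,B,R)$ needed to learn all coefficients of degree $a$ and support size $b$, each to squared error $\epsilon$, with probability $1-\delta$ is
\[
\Theta\!\left(\frac{n^{\min(d-a,\;w-b)}\,\log(n/\delta)}{\epsilon}\right).
\]
For all coefficients together it is $\Theta(n^{w-1}\log(n/\delta)/\epsilon)$. The implied constants depend only on $d,B,R$.
\end{corollary}

\begin{proof}
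A multiple of such a factor $k$ involves at most $\min(d-a,w-b)$ new variables. Every set of that many new variables occurs, and each support carries at most $2^d$ factors. Hence $N_k=\Theta(n^{\min(d-a,w-b)})$, and Theorem~\ref{thm:upper} gives the upper bound.

Let $T$ be the set of all factors of degree $a$ and support size $b$. None divides another, and $|T|\ge n$. As $\K$ is hierarchical, Theorem~\ref{thm:lower} and Fact~\ref{f:mod} show that success requires
\[
2^{-d}c_d\min\Big(1,\sqrt{N_k\log(n/\delta)/M}\Big)\le\sqrt\epsilon ,
\]
which is the lower bound. The exponent is largest at $a=b=1$.
\end{proof}

By the remark ending Section~\ref{sec:lower}, the same argument gives $\Theta(n^{w-1}\log(n/\delta)/\epsilon)$ for total recovery of the complete multi-linear family of order $w$ with base measure $\exp(-\sum_jx_j^d)$. The bound of \citet[Theorem~2]{sme} for this problem is of order $\rho n^{2d+1}/\epsilon^2$.

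Their proof of that bound states a curvature estimate for all multi-linear coefficients that depends on $n$ only through $C_t$, which may appear to conflict with our lower bound. That estimate cannot hold when $C_t$ is polylogarithmic in $n$, as it may be for $p_0$. Indeed, truncate $p_0$ to $[-C_t,C_t]^n$ and let $\mu$ be the coordinate mean. Then $1-\frac1{(n-1)\mu}\sum_{j>1}x_j$ has constant term $1$ and second moment $O(1/n)$. Their sample bound is unaffected for fixed $d$, since it follows from Theorem~\ref{thm:plain}.

\section{Conclusion}

For polynomial exponential families of fixed degree, width and marginal moments, the difficulty of learning a coefficient is determined by its multiples in the family, through the modulus $\omega_k$. A sequential form of score matching attains this limit for all coefficients at once. Two questions remain. Our upper and lower bounds do not match in their dependence on $d$, $B$ and $R$. We also do not know whether the constrained minimizer of Theorem~\ref{thm:plain} attains the optimal rate.

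\appendix

\section{Proofs of Facts \ref{f:mom} and \ref{f:mod}}\label{app:dist}

\begin{proof}[Proof of Fact~\ref{f:mom}]
(a) Let $X=\max(1,\|x\|_\infty/C_t)^{d-1}$. Condition~\ref{c:tail} gives
\begin{equation}\label{eq:X}
\Pr(X>s)\le2\cdot2^{-s}\qquad\text{for all }s\ge0 .
\end{equation}
Hence $\E X^d\le2\,d!/(\log2)^d\le(3d)^d$. The $L^{d(d-1)}$ norm of $x_j$ is thus at most $C_t(3d)^{1/(d-1)}\le6C_t$. The claim follows from $y_j\le1+|x_j|$.

(b) By \eqref{eq:amgm}, $|Q'|\le\|Q'\|_1+\frac18\sum_jx_j^d$. As $Q$ has lower degree, $e^P$ is integrable and all moments are finite. Let $s=d(d-1)$, and let $j$ attain $u=\max_j\|x_j\|_{L^s}$. Suppose $u\ge3B_0$. Apply \eqref{eq:stein} to $\phi=x_j^{s-d+1}$, noting that $s-d+1=(d-1)^2$, and then use H\"older's inequality:
\begin{align*}
d\,u^s&=(d-1)^2\,\E x_j^{s-d}+\E\big[x_j^{s-d+1}\partial_j(Q+Q')\big]\\
&\le d^2u^{s-d}+dB_0u^{s-1}+\tfrac d8u^s .
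\end{align*}
Dividing by $du^s$ gives $1\le d\,3^{-d}+\frac13+\frac18<1$, a contradiction. So $u<3B_0$, and $R=4B_0$ is admissible.
\end{proof}

\begin{proof}[Proof of Fact~\ref{f:mod}]
The constant polynomial $\min(1,t)$ is feasible in \eqref{eq:mod}, and $q(0)\le\|q\|_1\le1$ for every feasible $q$. Next, $q(0)=\sum_r(-1)^{|r|}c_r(q)$. A term can be nonzero only if $r\le l-k$ for some multiple $l\in\K$ of $k$, and there are at most $2^dN_k$ such $r$. Cauchy--Schwarz gives $q(0)\le t\sqrt{2^dN_k}$.

The number of multi-indices of degree at most $d$ with a given support of size $b$ is $\binom db\le2^d$. All multiples in $\K$ of a maximal factor have the same support, so $N_k\le2^d$.

If $\K$ is hierarchical, then $\Q_k$ contains
\[
q(x)=\frac1{N_k}\sum_{l\in\K,\ l\ge k}(\one-x)^{l-k}.
\]
This polynomial has $q(0)=1$, $\|q\|_1\le2^d$ and $\|q\|_\star=N_k^{-1/2}$. It becomes feasible after multiplication by $2^{-d}\min(1,t\sqrt{N_k})$.
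\end{proof}

\section{Recovery Guarantee for the Constrained Minimizer}\label{app:plain}

We use the following case of \citet[Theorem~3.1]{kc}, for sub-Weibull variables of order $1/2$. Let $Z_1,\dots,Z_M$ be i.i.d.\ with $\Pr(|Z_1|>Ks^2)\le2\cdot2^{-s}$ for all $s\ge0$. Then, with probability at least $1-2e^{-H}$, their average is within $C_0K(\sqrt{H/M}+H^2/M)$ of its mean, where $C_0$ is an absolute constant.

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
For $l,l'\in\K_i$, the functions $F_lF_{l'}$ and $\partial_iF_l$ are bounded in absolute value by $d^2C_t^{2d-2}X^2$, with $X$ as in \eqref{eq:X}. There are at most $2|\K|^2$ of them. So, with probability at least $1-4|\K|^2e^{-H}\ge1-\delta$, all their empirical averages are within
\[
\xi=C_0d^2C_t^{2d-2}\Big(\sqrt{H/M}+H^2/M\Big)
\]
of their means. On this event the empirical and population losses differ by at most $(B+B^2/2)\xi\le\frac32B^2\xi$ throughout the constraint set.

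Let $\Delta$ be the restriction of $\hat\theta-\theta^*$ to $\K_i$, so that $\|\Delta\|_1\le2B$. By \eqref{eq:stein} and the minimality of $\hat\theta$, with expectations taken over a fresh sample,
\[
\tfrac12\,\E g_\Delta^2=\E\cL_i(\hat\theta,x)-\E\cL_i(\theta^*,x)\le3B^2\xi .
\]
Since $|\phi_\Delta|\le1$, this gives $\E[g_\Delta\phi_\Delta]\le B\sqrt{6\xi}$. Fact~\ref{f:mom}(a) lets us take $R=7C_t$. Proposition~\ref{prop:curv} with $t=\sqrt\xi$, followed by Fact~\ref{f:mod}, now yields
\[
\Delta_k^2\le25B^2\Gamma^2\,\omega_k(\sqrt\xi)^2\le25\cdot2^dB^2\Gamma^2N_k\,\xi\qquad\text{for all }k\in\K_i .
\]
The right side is $(dBC_t^d)^{O(d)}N_k(\sqrt{H/M}+H^2/M)$, which is at most $\epsilon$ under the stated bound on $M$.
\end{proof}

\end{document}
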